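\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\hdisc}{hdisc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Online Matrix Factorization Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nikolov, Tang, and Ullman proved that a matrix with $N$ columns, whose rows arrive one at a time, can be factored online at a loss of $O(\log^3 N)$ against a given bound on its $\gamma_2$ norm. Their proof solves an averaged version of the problem by a continuous primal-dual method, and then applies three nested reductions. We give a direct proof, which also lowers the loss to $O(\sqrt{\log N})$. The algorithm keeps a weight for each column and repeats one update, which consists of solving a linear system. The analysis uses one potential function and takes about a page. We recover their factorization theorem in both arrival models, and its applications to private query release and discrepancy minimization, with the cubed logarithm replaced by a square root in each.
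\end{abstract}

\section{Introduction}

Consider an algorithm that is shown the rows of a matrix $Q$ one by one. It must write each row, on arrival, as a linear combination of the rows of a second matrix $R$, using a short vector of coefficients. It may add rows to $R$ but never remove them, and it must keep the columns of $R$ short. If all of $Q$ were known at the outset, the best trade-off between the two lengths would be the factorization norm $\gamma_2(Q)$. Nikolov, Tang, and Ullman~\cite{NTU26} discovered that not knowing the future costs only logarithmic factors. Is there a simple reason for this? We give one here. We first describe the two problems that motivated their theorem, with the bounds that the new proof yields.

\subsection{Private Query Release}

A dataset is a tuple $x\in U^n$ over a finite universe $U$. A counting query is a function $q:U\to\{0,1\}$, and its answer is $q(x)=\frac1n\sum_i q(x_i)$. The truth tables of queries $q_1,\dots,q_m$ are the rows of their query matrix $Q$. An algorithm $M$ is $(\eps,\delta)$-differentially private~\cite{DMNS06} if $\Pr[M(x)\in E]\le e^{\eps}\Pr[M(x')\in E]+\delta$ for all events $E$ and all datasets $x,x'$ that differ in one entry.

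When $Q$ is known in advance, factorization mechanisms answer each query with error proportional to $\gamma_2(Q)/n$, which is essentially optimal for large $n$~\cite{ENU20}. A \emph{non-adaptive} analyst also fixes the queries in advance, but reveals them one at a time and expects each answer immediately. Privacy is required of the whole sequence of answers.

\begin{theorem}\label{thm:priv}
Let $\eps,c>0$, $0<\delta\le e^{-\eps}$, and $0<\beta<1$. There is an interactive algorithm, $(\eps,\delta)$-differentially private for non-adaptive analysts, whose answers $a_1,\dots,a_m$ to counting queries with matrix $Q$ satisfy
\[
\max_{t}|q_t(x)-a_t|
=O\left(\frac{\gamma_2(Q)\,\log(\gamma_2(Q))^{\frac12+c}\sqrt{\log|U|\,\log(m+1/\beta)\,\log(1/\delta)}}{\eps n}\right)
\]
with probability at least $1-\beta$. It does not need to know $m$, and runs in time polynomial in $m,|U|,n$.
\end{theorem}

This is \cite[Theorem 1.2]{NTU26} with $\sqrt{\log|U|}$ in place of $\log^3|U|$.

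\subsection{Online Discrepancy Minimization}

Here the columns $a_1,\dots,a_N\in\R^m$ of a matrix $A$ arrive online, and each must be given a sign on arrival so that the signed sums stay small. The adversary is \emph{oblivious}, meaning that $A$ is fixed beforehand. One benchmark is the hereditary discrepancy $\hdisc(A)$, the largest value of $\min_x\|Bx\|_\infty$ over column submatrices $B$ of $A$, where $x$ ranges over sign vectors. Matou\v{s}ek, Nikolov, and Talwar~\cite{MNT20} proved that $\gamma_2(A)=O(\log m)\hdisc(A)$, so the second bound below follows from the first.

\begin{theorem}\label{thm:disc}
There is an online algorithm that, against an oblivious adversary, chooses signs $x_1,\dots,x_N$ such that, with probability at least $1-1/N$,
\[
\max_t\|x_1a_1+\dots+x_ta_t\|_\infty=O\left(\gamma_2(A)\sqrt{\log (m)\log(mN)}\right).
\]
In particular, this maximum is $O\big(\hdisc(A)\log(m)^{3/2}\sqrt{\log(mN)}\big)$.
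\end{theorem}

Both bounds improve those of \cite[Theorem 1.4]{NTU26} by a factor of $\log(m)^{5/2}$.

\subsection{Online Factorization}

We use the two models of~\cite{NTU26}. Write $\|L\|_{2\to\infty}$ for the largest Euclidean norm of a row of $L$, and $\|R\|_{1\to2}$ for the largest Euclidean norm of a column of $R$.

In the \emph{row arrival} model, step $t$ reveals row $q_t$ of an $m\times N$ matrix $Q$. The algorithm appends rows to its current matrix $R_{t-1}$ to obtain $R_t$, keeping $\|R_t\|_{1\to2}\le1$, and outputs a row vector $\ell_t$ with $\ell_tR_t=q_t$. Padded with zeros, $\ell_1,\dots,\ell_t$ form a matrix $L_t$ with $L_tR_t=Q_t$, where $Q_t$ consists of the first $t$ rows of $Q$.

In the \emph{column arrival} model, step $t$ reveals column $a_t$ of an $m\times N$ matrix $A$. The algorithm appends columns to $L_{t-1}$ to obtain $L_t$, and outputs a column vector $r_t$ with $L_tr_t=a_t$ and $\|r_t\|_2\le1$.

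In both models the number of steps is unknown, and the \emph{factorization value} is $\max_t\|L_t\|_{2\to\infty}$.

\subsubsection{Main Result and Applications}

\begin{theorem}\label{thm:main}
For every $c>0$, there is a deterministic algorithm in the row arrival model whose factorization value on any $m\times N$ matrix $Q$ is
\[
O\left(\gamma_2(Q)\,\log\big(\gamma_2(Q)/\|q_1\|_\infty\big)^{\frac12+c}\sqrt{\log N}\right).
\]
There is also a deterministic algorithm in the column arrival model whose factorization value on any $m\times N$ matrix $A$ is at most $14\,\gamma_2(A)\sqrt{\log_2(32m)}$.
\end{theorem}

Theorem~\ref{thm:main} implies the main factorization result of Nikolov, Tang, and Ullman \cite[Theorem 1.5]{NTU26}, which has $\log^3N$ and $\log^3m$ in place of the square roots. We know of no earlier proof of that result other than theirs. The subsequent work of Nikolov and Tang~\cite{NT26} on adaptive analysts uses it as a black box. That work also shows that every deterministic row arrival algorithm has value $\Omega(\sqrt{\log N})$ on some Boolean matrix whose $\gamma_2$ norm is $O(\log\log N)$ \cite[Lemma 4.4]{NT26}. Hence the exponent $\frac12$ on $\log N$ in Theorem~\ref{thm:main} is the best possible.

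Section~\ref{sec:apps} derives all three theorems from the case in which a bound $\gamma$ on $\gamma_2(Q)$ is given. These derivations follow~\cite{NTU26}, and are included to make the paper self-contained. The new argument is in Section~\ref{sec:alg}.

\subsubsection{Techniques}

As in~\cite{NTU26}, we work with $X=R^TR$. Appending rows to $R$ adds a positive semidefinite matrix to $X$, and the squared column norms of $R$ are the entries $X_{ii}$. A row $q$ can be expressed with coefficients of squared norm $qX^{-1}q^T$. So we must increase $X$ until $qX^{-1}q^T=O(\gamma^2)$, while keeping its diagonal small.

The proof in~\cite{NTU26} first controls only the average diagonal entry. It does this with a continuous primal-dual algorithm, related to that of Eghbali, Saunderson, and Fazel~\cite{ESF18}, whose analysis uses trace norm duality and the operator monotonicity of the square root. Two transformations in the style of Bentley and Saxe~\cite{BS80} then allow columns to be inserted and deleted. A third, following Muthukrishnan and Nikolov~\cite{MN12}, moves long columns through a hierarchy of instances. Each of the three costs a factor of $\log N$.

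We instead keep a diagonal matrix $W$ of weights, with $W_{ii}$ exponential in $X_{ii}$, as is customary in online load balancing~\cite{AAFPW97}. Each update raises $\tr(W)$ by exactly one. If there are at most $N$ updates, then no weight exceeds $2N$, and so $X_{ii}=O(\log N)$ for every $i$.

To count the updates we argue as in the perceptron mistake bound~\cite{Nov62}: we measure the overlap between $X$ and an unknown offline solution $Y$, and show that it grows too fast for updates to continue for long. We measure overlap by the \emph{parallel sum} of Anderson and Duffin~\cite{AD69}, the matrix analogue of $xy/(x+y)$. Its weighted trace is
\[
\Phi=\tr(WX)-\tr\big((X+Y)^{-1}XWX\big).
\]
This quantity never exceeds $\tr(WY)$, and it cannot decrease when a weight increases. The latter property lets us change the weights freely, and is the reason no reductions are needed. The formula also suggests the update. Since $Y$ is feasible, $q(X+Y)^{-1}q^T$ is small, so the second term hardly grows if $XWX$ moves in the direction $q^Tq$. To first order, this is a linear condition on the increment of $X$, known as a Lyapunov equation. When $W=I$, its solution is proportional to the derivative of $(X^2+yq^Tq)^{1/2}$ at $y=0$. Our update can therefore be seen as a weighted, linearized form of the square root rule of~\cite{NTU26}.

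\section{Preliminaries}

\subsection{Notational Conventions}

Inside asymptotic bounds, logarithms are taken to be at least $1$, and constants may depend on $c$. Leading zero rows of the input are answered with $\ell_t=0$ and discarded, so $q_1$ is the first nonzero row; the same applies to columns. Running time is counted in real arithmetic operations, including square roots and Gaussian samples.

We write $A\preceq B$ if $B-A$ is positive semidefinite (PSD). We use two standard facts without comment. If $A\preceq B$ and $C\succeq0$, then $\tr(AC)\le\tr(BC)$. If $A\preceq B$ and $A$ is positive definite, then $B^{-1}\preceq A^{-1}$.

\subsection{Matrix Factorization Norms}

By definition, $\gamma_2(Q)=\min\{\|L\|_{2\to\infty}\|R\|_{1\to2}:LR=Q\}$. This quantity is unchanged by transposition and does not increase on passing to a submatrix. By Cauchy--Schwarz, it is at least the absolute value of any entry of $Q$.

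\subsection{The Lyapunov Equation}

The following fact is classical, and we include the usual proof.

\begin{lemma}\label{lm:lyap}
If $X$ and $W$ are positive definite and $M\succeq0$, then the linear system $XW\Delta+\Delta WX=M$ has a unique solution $\Delta$, and $\Delta\succeq0$.
\end{lemma}

\begin{proof}
The matrix $XW$ is similar to the positive definite matrix $W^{1/2}XW^{1/2}$. So, for any square $M$, the function $F(s)=e^{-sXW}M(e^{-sXW})^T$ decays exponentially. Integrating $XWF+FWX=-F'$ shows that $\Delta=\int_0^\infty F(s)\,ds$ is a solution. The linear map $\Delta\mapsto XW\Delta+\Delta WX$ is thus onto, and hence one-to-one. If $M\succeq0$, then every $F(s)$ is PSD, and so is $\Delta$.
\end{proof}

\section{Online Matrix Factorization and Applications}\label{sec:apps}

\subsection{Factorization with a Given Bound}

The next lemma is proved in Section~\ref{sec:alg}.

\begin{lemma}\label{lm:main}
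Let $\gamma>0$ and $\lambda=\log_2(32N)$. There is a deterministic online algorithm $\mathcal A(\gamma)$ that reads rows $q_1,q_2,\ldots\in\R^N$ and maintains a matrix $R$, changed only by appending rows, with $\|R\|_{1\to2}^2\le\lambda$ at all times. At step $t$ it either
\begin{itemize}
\item outputs $\ell_t$ with $\ell_tR=q_t$ and $\|\ell_t\|_2\le6\gamma$, or
\item halts, in which case $\gamma_2(Q_t)>\gamma$.
\end{itemize}
The matrix $R$ has at most $N^2+N$ rows, and each step takes time polynomial in $N$.
\end{lemma}

The main theorem follows by doubling a guess for $\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In phase $j=1,2,\dots$, run a fresh copy of $\mathcal A(g_j)$ with $g_j=2^{j-1}\|q_1\|_\infty$, and call its matrix $R^{(j)}$. When this copy halts, start phase $j+1$ on the unanswered row. The rows seen in a phase form a submatrix of $Q$, so copy $j$ halts only if $g_j<\gamma_2(Q)$. Since also $g_1\le\gamma_2(Q)$, the last phase $J$ satisfies
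\[
g_J\le2\gamma_2(Q),\qquad J\le2+\log_2\big(\gamma_2(Q)/\|q_1\|_\infty\big).
\]
Given scalars $s_j>0$, let $R_t$ be the stack of the blocks $s_jR^{(j)}$ built so far. When copy $j$ outputs $\ell$, output $\ell/s_j$ on block $j$ and zeros elsewhere. This is an online factorization $L_tR_t=Q_t$ with
\[
\|R_t\|_{1\to2}^2\le\lambda\sum_{j\le J}s_j^2,
\qquad
\|L_t\|_{2\to\infty}\le\max_{j\le J}\frac{6g_j}{s_j}.
\]

For row arrivals, take $s_j=(\lambda\zeta j^{1+2c})^{-1/2}$, where $\zeta=\sum_{j\ge1}j^{-1-2c}$. Then $\|R_t\|_{1\to2}\le1$, and the value is at most $12\gamma_2(Q)\sqrt{\lambda\zeta}\,J^{1/2+c}$.

For column arrivals, apply the construction to $Q=A^T$, so that $\lambda=\log_2(32m)$, and take $s_j=6g_j$. Then $\|L_t\|_{2\to\infty}\le1$ and $\|R_t\|_{1\to2}^2\le48\lambda g_J^2\le192\lambda\gamma_2(A)^2$. The transposed factorization $Q_t^T=R_t^TL_t^T$ is valid in the column arrival model, and has value at most $14\gamma_2(A)\sqrt\lambda$.
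\end{proof}

\subsection{Application: Online Private Query Release}

We use the standard guarantee of the Gaussian mechanism.

\begin{lemma}[{\cite[Propositions 1.3 and 1.6]{BS16}}]\label{lm:gauss}
Suppose $f:U^n\to\R^d$ satisfies $\|f(x)-f(x')\|_2\le S$ whenever $x,x'$ differ in one entry, and put $\rho=S^2/(2\sigma^2)$. For every $\delta\in(0,1)$, releasing $f(x)+\mathcal N(0,\sigma^2I)$ is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
Let $h\in\R^U$ count the occurrences of each element in $x$, and let $\sigma=4\sqrt{\ln(1/\delta)}/(\eps n)$. Run the row arrival algorithm of Theorem~\ref{thm:main}, and draw an independent $\mathcal N(0,\sigma^2)$ variable for each row it puts in $R_t$. With $z_t$ the vector of variables drawn so far, answer $a_t=\ell_t(R_th/n+z_t)$.

Because the analyst is non-adaptive, $L_m$ and $R_m$ are fixed matrices. The answers are thus a fixed function of $R_mh/n+z_m$. Lemma~\ref{lm:gauss} applies with $S=2/n$ and $\rho=\eps^2/(8\ln(1/\delta))\le\eps/8$. Privacy follows since $\eps/8+\eps/\sqrt2<\eps$.

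The error $a_t-q_t(x)=\ell_tz_t$ is a centered Gaussian with standard deviation $\sigma\|\ell_t\|_2$. By a union bound, with probability at least $1-\beta$ all errors have magnitude at most $\sigma\|L_m\|_{2\to\infty}\sqrt{2\ln(2m/\beta)}$. The stated bound follows from Theorem~\ref{thm:main}, as $\|q_1\|_\infty=1$ and $2m/\beta\le(m+1/\beta)^2$. Finally, the factorization $Q=QI$ gives $\gamma_2(Q)\le\sqrt{|U|}$, so there are $O(\log|U|)$ phases and the running time is polynomial.
\end{proof}

\subsection{Application: Online Discrepancy Minimization}

We use the online balancing theorem of Kulkarni, Reis, and Rothvoss in its tail bound form.

\begin{lemma}[{\cite[Theorem 1 and Lemma 11]{KRR24}}]\label{lm:krr}
There is an online algorithm that assigns random signs $x_1,x_2,\dots$ to any fixed sequence $v_1,v_2,\dots$ in the Euclidean unit ball of $\R^d$, without knowing its length, so that for all $t$, all unit vectors $\theta$, and all $u\ge0$,
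\[
\Pr\big[|\langle\theta,x_1v_1+\dots+x_tv_t\rangle|>10u\big]\le2e^{-u^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Run the phases from the proof of Theorem~\ref{thm:main} on $A^T$, with $\lambda=\log_2(32m)$. A column answered in phase $j$ has the form $a_t=6g_j(R^{(j)})^Tv_t$, where $\|v_t\|_2\le1$ and $v_t$ is known at step $t$. Here $R^{(j)}$ is the final matrix of the phase, and both it and $v_t$ are padded with zeros to $d=m^2+m$ rows. All of these depend only on $A$. In each phase, choose the signs by running a fresh copy of the algorithm of Lemma~\ref{lm:krr} on the vectors $v_t$.

Let $u=\sqrt{\ln(2mN^2)}$. For any initial segment of phase $j$, each coordinate of the sum of $x_ta_t$ over that segment exceeds $60ug_j\sqrt\lambda$ in magnitude with probability at most $1/(mN^2)$. There are $m$ coordinates and $N$ nonempty segments in total, so with probability at least $1-1/N$ this never happens. Every prefix of the input is a union of such segments, at most one from each phase. Its signed sum therefore has $\ell_\infty$ norm at most $60u\sqrt\lambda\sum_{j\le J}g_j\le240u\sqrt\lambda\,\gamma_2(A)$.
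\end{proof}

Aden-Ali~\cite[Theorem 1]{AA26} recently gave a linear time algorithm whose prefix sums are sums of three standard Gaussian vectors. It can replace Lemma~\ref{lm:krr} in this proof, which makes the choice of signs efficient.

\section{The Online Factorization Algorithm}\label{sec:alg}

We now prove Lemma~\ref{lm:main}. The algorithm keeps the matrix $R$ and a diagonal $N\times N$ matrix $W$. Throughout, $X$ denotes the current value of $R^TR$.

\begin{framed}
\noindent\textbf{Algorithm $\mathcal A(\gamma)$.} Start with $R=2I$ and $W=I$. When a row $q$ arrives:
\begin{enumerate}
\item While $qX^{-1}q^T>36\gamma^2$, make the following \emph{update}.
\begin{enumerate}
\item Solve for $\Delta$ in
\begin{equation}\label{eq:update}
XW\Delta+\Delta WX=\frac{2\,q^Tq}{qX^{-1}q^T}.
\end{equation}
\item Append to $R$ the rows of an $N\times N$ matrix $B$ with $B^TB=\Delta$, so that $X$ becomes $X+\Delta$.
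\item Multiply each $W_{ii}$ by $1+\Delta_{ii}$.
\item If this was the $N$-th update since the start of the algorithm, halt.
\end{enumerate}
\item Output $\ell=qX^{-1}R^T$.
\end{enumerate}
\end{framed}

By Lemma~\ref{lm:lyap} and induction, each $\Delta$ exists and is PSD, and we always have $X\succeq4I$ and $W\succeq I$.

\subsection{Bounding the Column Norms}

Multiplying \eqref{eq:update} by $X^{-1}$ and taking traces gives $2\tr(W\Delta)=2$. Since $W\succeq I$, it follows that $\tr(\Delta)\le1$. Thus every update satisfies
\begin{equation}\label{eq:unit}
\tr(W\Delta)=1,\qquad 0\preceq\Delta\preceq I.
\end{equation}

\begin{lemma}\label{lm:columns}
After $k$ updates, $\tr(W)=N+k$, and $X_{ii}\le4+\log_2(N+k)$ for every $i$.
\end{lemma}

\begin{proof}
An update adds $\sum_iW_{ii}\Delta_{ii}=\tr(W\Delta)=1$ to $\tr(W)$. As $0\le\Delta_{ii}\le1$, it multiplies $W_{ii}$ by $1+\Delta_{ii}\ge2^{\Delta_{ii}}$. Hence $2^{X_{ii}-4}\le W_{ii}\le N+k$.
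\end{proof}

\subsection{Bounding the Number of Updates}

\begin{lemma}\label{lm:count}
If $\gamma_2(Q_t)\le\gamma$, then the algorithm makes fewer than $N$ updates in total on the rows $q_1,\dots,q_t$.
\end{lemma}

\begin{proof}
Fix a factorization $Q_t=L_*R_*$ with $\|L_*\|_{2\to\infty}\le2\gamma$ and $\|R_*\|_{1\to2}\le\frac12$, and let $Y=R_*^TR_*$. For the current $X$ and $W$, define
\[
P=(X+Y)^{-1},\qquad H=X-XPX,\qquad \Phi=\tr(WH)=\tr(WX)-\tr(PXWX).
\]
Since $P\preceq X^{-1}$, we have $H\succeq0$. Since $P(X+Y)=(X+Y)P=I$, we also have $H=XPY=Y-YPY\preceq Y$. The diagonal entries of $Y$ are at most $\frac14$, so by Lemma~\ref{lm:columns}, after $k$ updates,
\begin{equation}\label{eq:range}
0\le\Phi\le\tr(WY)\le\frac{N+k}{4}.
\end{equation}

We claim that each update on a row $q$ of $Q_t$ increases $\Phi$ by more than $\frac12$. Mark the values after the update with primes. From $W'\succeq W$ and $H'\succeq0$, and then from $P'\preceq P$, we get
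\[
\Phi'\ \ge\ \tr(WH')\ =\ \tr(WX')-\tr(P'X'WX')\ \ge\ \tr(WX')-\tr(PX'WX').
\]
Now expand $X'WX'=XWX+(XW\Delta+\Delta WX)+\Delta W\Delta$. By \eqref{eq:update} and \eqref{eq:unit},
\begin{equation}\label{eq:gain}
\Phi'-\Phi\ \ge\ 1-\frac{2\,qPq^T}{qX^{-1}q^T}-\tr(P\Delta W\Delta).
\end{equation}

To bound the fraction, write $q=\ell_*R_*$ with $\|\ell_*\|_2\le2\gamma$, and put $v=Pq^T$. By Cauchy--Schwarz,
\[
(qPq^T)^2=(\ell_*R_*v)^2\le4\gamma^2\,v^TYv\le4\gamma^2\,v^T(X+Y)v=4\gamma^2\,qPq^T.
\]
So $qPq^T\le4\gamma^2$. An update is made only when $qX^{-1}q^T>36\gamma^2$, so the fraction is at most $\frac29$.

For the last term of \eqref{eq:gain}, we have $P\preceq\frac14I$ because $X\succeq4I$, and $\Delta^2\preceq\Delta$ by \eqref{eq:unit}. Therefore
\[
\tr(P\Delta W\Delta)\le\tfrac14\tr(W\Delta^2)\le\tfrac14\tr(W\Delta)=\tfrac14.
\]

Thus $\Phi'-\Phi\ge1-\frac29-\frac14>\frac12$, as claimed. After $k\ge1$ updates, \eqref{eq:range} now gives $k/2<(N+k)/4$, that is, $k<N$.
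\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:main}]
The algorithm never makes more than $N$ updates. So $R$ has at most $N^2+N$ rows, and Lemma~\ref{lm:columns} gives $\|R\|_{1\to2}^2=\max_iX_{ii}\le4+\log_2(2N)=\lambda$. Every output satisfies $\ell R=qX^{-1}R^TR=q$ and $\|\ell\|_2^2=qX^{-1}q^T\le36\gamma^2$. If the algorithm halts at step $t$, then $\gamma_2(Q_t)>\gamma$ by Lemma~\ref{lm:count}. Finally, an update solves one linear system in $N^2$ unknowns and computes one Cholesky factorization, so each step takes time polynomial in $N$.
\end{proof}

\begin{thebibliography}{AAFPW97}

\bibitem[AA26]{AA26}
I.~Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.

\bibitem[AAFPW97]{AAFPW97}
J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin, and O.~Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. \emph{J. ACM}, 44(3), 1997.

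\bibitem[AD69]{AD69}
W.~N. Anderson, Jr. and R.~J. Duffin. Series and parallel addition of matrices. \emph{J. Math. Anal. Appl.}, 26:576--594, 1969.

\bibitem[BS80]{BS80}
J.~L. Bentley and J.~B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. \emph{J. Algorithms}, 1(4), 1980.

\bibitem[BS16]{BS16}
M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016. Numbering follows arXiv:1605.02065.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[ENU20]{ENU20}
A.~Edmonds, A.~Nikolov, and J.~Ullman. The power of factorization mechanisms in local and central differential privacy. In \emph{STOC}, 2020.

\bibitem[ESF18]{ESF18}
R.~Eghbali, J.~Saunderson, and M.~Fazel. Competitive online algorithms for resource allocation over the positive semidefinite cone. arXiv:1802.01312, 2018.

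\bibitem[KRR24]{KRR24}
J.~Kulkarni, V.~Reis, and T.~Rothvoss. Optimal online discrepancy minimization. In \emph{STOC}, 2024. Numbering follows arXiv:2308.01406.

\bibitem[MN12]{MN12}
S.~Muthukrishnan and A.~Nikolov. Optimal private halfspace counting via discrepancy. In \emph{STOC}, 2012.

\bibitem[MNT20]{MNT20}
J.~Matou\v{s}ek, A.~Nikolov, and K.~Talwar. Factorization norms and hereditary discrepancy. \emph{Int. Math. Res. Not.}, 2020.

\bibitem[Nov62]{Nov62}
A.~B.~J. Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem[NT26]{NT26}
A.~Nikolov and H.~Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.

\bibitem[NTU26]{NTU26}
A.~Nikolov, H.~Tang, and J.~Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. In \emph{STOC}, 2026. Numbering follows arXiv:2605.08358.

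\end{thebibliography}

\end{document}
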